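\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\un}{u^{(n)}}
\newcommand{\unn}{u^{(n+1)}}
\newcommand{\taun}{\tau^{(n)}}
\newcommand{\taunn}{\tau^{(n+1)}}
\newcommand{\sumk}{\sum_{k=1}^{N}}
\newcommand{\kbar}{\bar{\kappa}_{\nu}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Additive Schwarz Methods\\ with Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Park's convergence estimates for additive Schwarz methods with backtracking for composite convex optimization.
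Comparing the local minimizers with one stable decomposition bounds each accepted step size by the corresponding decrease of the energy.
The sum of these bounds yields the general sublinear rate and both rates under sharpness, with the original hypotheses and constants.
Neither the generalized additive Schwarz lemma nor a lemma on nonlinear recurrences is needed.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
The subject of this paper is the convergence of additive Schwarz methods for the problem
\begin{equation}
\label{model}
\min_{u \in V} \left\{ E(u) := F(u) + G(u) \right\}
\end{equation}
on a reflexive Banach space $V$.
Here $F \colon V \to \mathbb{R}$ is convex and Fr\'{e}chet differentiable, $G \colon V \to \mathbb{R} \cup \{+\infty\}$ is proper, convex, and lower semicontinuous, and $E$ is coercive.
We fix a minimizer $u^*$.

The theory of Schwarz, or subspace correction, methods was developed for linear problems~\cite{Xu:1992} and later extended to convex minimization~\cite{Park:2020,TX:2002}.
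The step size of such a method can be chosen by a line search; an Armijo rule was used in~\cite{DLWY:2015}.
Park~\cite{Park:2021} introduced a backtracking rule that uses only values of $E$ and lets the step size grow as well as shrink.
In the spirit of~\cite{CC:2019}, he estimated the energy error by a condition number averaged over the iterations.
His main result~\cite[Theorems~3.9 and~3.10]{Park:2021} covers three regimes: a sublinear rate in general, and either a linear or an improved sublinear rate when $E$ is sharp.

The proof in~\cite{Park:2021} starts from the generalized additive Schwarz lemma~\cite[Lemma~4.5]{Park:2020}, which presents the iteration as a gradient method for a distance defined by an infimum over decompositions.
That distance is then estimated from both sides, using dilations of a level set of $E$.
The simplest analyses of this kind known to us are those of Lee and Park~\cite{LP:2024} for fixed step sizes and of Jiang, Park, and Xu~\cite{JPX:2025} for randomized methods.
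They avoid the dilations and could be adapted to backtracking.
They still have four stages: an additive Schwarz lemma, an estimate for the value of the global model problem that it provides, a constrained scalar minimization in each regime, and a lemma on nonlinear recurrences; see~\cite[Lemmas~2.5 and~3.3, Theorems~3.5 and~3.8]{JPX:2025} and~\cite[Lemma~B.2]{LP:2024}.

This paper shortens the argument by two observations.
First, there is no need to know which global problem the update solves.
The stop criterion already bounds the change of the energy by a sum of local terms, and each term can be compared with one component of a stable decomposition.
Second, there is no need to solve a recurrence for the errors.
We read the resulting inequality as an \emph{upper bound for the step size} and add these bounds.
This gives a single inequality,~\eqref{sum} below, for all three regimes; the three smallness hypotheses of~\cite{Park:2021} all say that one interpolation parameter is at most $1$.

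The ingredients are elementary and have precedents.
The termwise comparison is one of the steps in the proof of the additive Schwarz lemma; see~\cite[(2.13)]{JPX:2025}.
Testing on the segment from the iterate to $u^*$ is a standard device for composite gradient methods~\cite{Nesterov:2013}, used with line searches in~\cite{LW:2019} and for Schwarz methods in~\cite{JPX:2025,LP:2024,Park:2020,Park:2021}.
A randomized counterpart of~\eqref{descent} follows from~\cite[Theorem~2.6 and~(3.8)]{JPX:2025}.
Comparing a sum of decrements with an integral is familiar from the Kurdyka--{\L}ojasiewicz theory; cf.~\cite{BNPS:2017}.
Our contribution is the shorter proof, which invokes no result of these papers.

The setting is described in section~\ref{Sec:ASM}.
Section~\ref{Sec:Backtracking} contains the algorithm and the complete convergence proof, and section~\ref{Sec:Conclusion} gives closing remarks.

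\section{Additive Schwarz methods}
\label{Sec:ASM}
This section recalls the setting of~\cite{Park:2020,Park:2021}.
For $1 \leq k \leq N$, we are given a reflexive Banach space $V_k$ and a bounded linear operator $R_k^* \colon V_k \to V$, with $V = \sumk R_k^* V_k$.
The $k$th local problem at $v \in V$ is to minimize
\begin{equation*}
E_k(w_k, v) = F(v) + \langle F'(v), R_k^* w_k \rangle + \omega d_k(w_k, v) + G_k(w_k, v)
\end{equation*}
over $w_k \in V_k$.
Here $\omega > 0$, and $d_k(\cdot, v)$ and $G_k(\cdot, v)$ are proper, convex, and lower semicontinuous.
As in~\cite{Park:2021}, local minimizers are understood to exist.

Fix an initial guess $u^{(0)} \in \dom G = \{ u \in V : G(u) < \infty \}$.
The level set
\begin{equation*}
K_0 = \{ u \in V : E(u) \leq E(u^{(0)}) \}
\end{equation*}
is a bounded convex subset of $\dom G$ containing $u^*$.
Let $R_0 > 0$ satisfy $\| u - u^* \| \leq R_0$ on $K_0$.
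The three basic assumptions are the following.

\begin{assumption}[stable decomposition]
\label{Ass:stable}
For some $q > 1$, every bounded convex set $K \subseteq V$ has a constant $C_{0,K} > 0$ such that all $u, v \in K \cap \dom G$ admit a decomposition $u - v = \sumk R_k^* w_k$, $w_k \in V_k$, with
\begin{equation*}
\sumk d_k(w_k, v) \leq \frac{C_{0,K}^q}{q} \| u - v \|^q, \qquad
\sumk G_k(w_k, v) \leq G(u) + (N-1) G(v).
\end{equation*}
\end{assumption}

\begin{assumption}[strengthened convexity]
\label{Ass:convex}
For some $\tau_0 \in (0,1]$, the inequality
\begin{equation}
\label{stop}
E \left( v + \tau \sumk R_k^* w_k \right) - E(v) \leq \tau \sumk \left( E(v + R_k^* w_k) - E(v) \right)
\end{equation}
holds for all $v \in \dom G$, $w_k \in V_k$, and $\tau \in (0, \tau_0]$.
\end{assumption}

\begin{assumption}[local stability]
\label{Ass:local}
For some $\omega_0 > 0$ and all $v \in \dom G$ and $w_k \in V_k$,
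\begin{equation*}
F(v + R_k^* w_k) - F(v) - \langle F'(v), R_k^* w_k \rangle \leq \omega_0 d_k(w_k, v), \qquad
G(v + R_k^* w_k) \leq G_k(w_k, v).
\end{equation*}
\end{assumption}

We always take $\omega \geq \omega_0$.
Since $F$ is convex, Assumption~\ref{Ass:local} gives $d_k(w_k, v) \geq 0$, and hence
\begin{equation}
\label{major}
E(v + R_k^* w_k) \leq E_k(w_k, v), \quad v \in \dom G, \ w_k \in V_k.
\end{equation}
The faster rates require one more assumption.

\begin{assumption}[sharpness]
\label{Ass:sharp}
For some $p \in [q, \infty)$ and $\mu > 0$, we have $\frac{\mu}{p} \| u - u^* \|^p \leq E(u) - E(u^*)$ for all $u \in K_0$.
\end{assumption}

We treat a problem without sharpness as the case $p = \infty$.
In either case,
\begin{equation}
\label{growth}
\| u - u^* \|^q \leq B \left( E(u) - E(u^*) \right)^{q/p}, \quad u \in K_0,
\qquad \text{where} \quad
B = \begin{cases} (p/\mu)^{q/p} & \text{if } p < \infty, \\ R_0^q & \text{if } p = \infty, \end{cases}
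\end{equation}
with the conventions $1/\infty = 0$ and $0^0 = 1$.

\section{Backtracking strategies}
\label{Sec:Backtracking}
The method to be analyzed is~\cite[Algorithm~3.1]{Park:2021}, which uses~\eqref{stop} as the stop criterion of a search for the step size.

\begin{algorithm}[additive Schwarz method for~\eqref{model} with backtracking]
\label{Alg:back}
Fix $\rho \in (0,1)$ and set $\tau^{(0)} = \tau_0$.
For $n = 0, 1, 2, \dots$, do the following.
\begin{enumerate}
\item Compute $w_k^{(n+1)} \in \argmin_{w_k \in V_k} E_k(w_k, \un)$ for $1 \leq k \leq N$.
\item Let $\taunn$ be the first $\tau$ in the list $\taun/\rho, \ \taun, \ \rho \taun, \dots$ that satisfies~\eqref{stop} with $v = \un$ and $w_k = w_k^{(n+1)}$.
\item Set $\unn = \un + \taunn \sumk R_k^* w_k^{(n+1)}$.
\end{enumerate}
\end{algorithm}

Throughout, we write
\begin{equation*}
\zeta_n = E(\un) - E(u^*), \qquad T_n = \sum_{j=1}^n \tau^{(j)}, \qquad L = \omega C_{0,K_0}^q.
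\end{equation*}
Everything we need to know about the algorithm is contained in one lemma.

\begin{lemma}
\label{Lem:descent}
Let Assumptions~\ref{Ass:stable}--\ref{Ass:local} hold.
For every $n \geq 0$, the search in Algorithm~\ref{Alg:back} ends with $\taunn \geq \tau_0$, and
\begin{equation}
\label{descent}
\frac{\zeta_n - \zeta_{n+1}}{\taunn} \geq t \zeta_n - \frac{L t^q}{q} \| \un - u^* \|^q, \quad 0 \leq t \leq 1.
\end{equation}
In particular, $\zeta_{n+1} \leq \zeta_n$, and all iterates lie in $K_0$.
\end{lemma}
\begin{proof}
Assume inductively that $v := \un \in K_0$ and $\taun \in \{ \tau_0, \tau_0/\rho, \tau_0/\rho^2, \dots \}$.
The search moves down this grid, and by Assumption~\ref{Ass:convex} it stops at $\tau_0$ at the latest.
Let $u = (1-t) v + t u^* \in K_0$, and let $u - v = \sumk R_k^* w_k$ be the decomposition given by Assumption~\ref{Ass:stable} for $K_0$.
Then
\begin{align*}
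\frac{\zeta_{n+1} - \zeta_n}{\taunn}
&\stackrel{\text{(i)}}{\leq} \sumk \left( E_k(w_k^{(n+1)}, v) - E(v) \right)
\stackrel{\text{(ii)}}{\leq} \sumk \left( E_k(w_k, v) - E(v) \right) \\
&\stackrel{\text{(iii)}}{\leq} \langle F'(v), u - v \rangle + G(u) - G(v) + \frac{L t^q}{q} \| v - u^* \|^q,
\end{align*}
where (i) is the stop criterion followed by~\eqref{major}, (ii) is the minimality of $w_k^{(n+1)}$, and (iii) is Assumption~\ref{Ass:stable}.
By convexity,
\begin{equation*}
\langle F'(v), u - v \rangle + G(u) - G(v) \leq E(u) - E(v) \leq -t \zeta_n,
\end{equation*}
which proves~\eqref{descent}.
The choice $t = 0$ gives $\zeta_{n+1} \leq \zeta_n$, so $\unn \in K_0$ and the induction continues.
\end{proof}

We now sum over the iterations, in all three regimes at once.
The iteration is regarded as finished once it reaches a minimizer, so we consider indices $n$ with $\zeta_{n-1} > 0$; see Remark~\ref{Rem:exact}.

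\begin{theorem}
\label{Thm:conv}
Let Assumptions~\ref{Ass:stable}--\ref{Ass:local} hold, and let either $p = \infty$ or Assumption~\ref{Ass:sharp} hold.
With $B$ as in~\eqref{growth}, set
\begin{equation*}
s = \frac{1 - q/p}{q-1}, \qquad c = (LB)^{-\frac{1}{q-1}},
\end{equation*}
and suppose that $c \zeta_0^s \leq 1$.
Then, for every $n \geq 1$ with $\zeta_{n-1} > 0$,
\begin{align}
\zeta_n &\leq \left( \zeta_0^{-s} + \left( \frac{1}{q} - \frac{1}{p} \right) c T_n \right)^{-1/s} && \text{if } q < p \leq \infty, \label{sublinear} \\
\left( \frac{\zeta_n}{\zeta_0} \right)^{1/n} &\leq 1 - \frac{q-1}{q} \, \frac{c T_n}{n} && \text{if } p = q. \label{linear}
\end{align}
\end{theorem}
\begin{proof}
For $0 \leq j < n$, take $t = c \zeta_j^s \leq c \zeta_0^s \leq 1$ in~\eqref{descent}.
By~\eqref{growth}, we have $L t^{q-1} \| u^{(j)} - u^* \|^q \leq \zeta_j$, so the right-hand side of~\eqref{descent} is at least $\frac{q-1}{q} c \zeta_j^{1+s}$.
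Solving for $\tau^{(j+1)}$ and summing, we get
\begin{equation}
\label{sum}
\frac{q-1}{q} \, c T_n \leq \sum_{j=0}^{n-1} \frac{\zeta_j - \zeta_{j+1}}{\zeta_j^{1+s}}.
\end{equation}
If $p > q$, we may assume that $\zeta_n > 0$.
The right-hand side of~\eqref{sum} is then a lower Riemann sum for
\begin{equation*}
\int_{\zeta_n}^{\zeta_0} \frac{dz}{z^{1+s}} = \frac{\zeta_n^{-s} - \zeta_0^{-s}}{s},
\end{equation*}
and~\eqref{sublinear} follows because $\frac{q-1}{q} s = \frac{1}{q} - \frac{1}{p}$.
If $p = q$, it equals $n - \sum_{j=0}^{n-1} \zeta_{j+1}/\zeta_j$, which is at most $n - n (\zeta_n/\zeta_0)^{1/n}$ by the arithmetic--geometric mean inequality.
This gives~\eqref{linear}.
\end{proof}

It remains to translate Theorem~\ref{Thm:conv} into the notation of~\cite{Park:2021}.
There, for $\tau > 0$ and $\nu = -\frac{1}{q-1}$, one defines
\begin{equation*}
K_{\tau} = \left\{ v + \frac{u - v}{\tau} : u, v \in K_0 \right\}, \qquad
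\kappa_{\tau, \omega} = \frac{\omega C_{0,K_{\tau}}^q}{\tau^{q-1}}, \qquad
\kbar = \Bigg( \frac{1}{n} \sum_{j=1}^n \kappa_{\tau^{(j)}, \omega}^{\nu} \Bigg)^{1/\nu}.
\end{equation*}
Taking $u = v$ shows that $K_0 \subseteq K_{\tau}$, so a stable decomposition constant for $K_{\tau}$ is also one for $K_0$.
As in~\cite{Park:2021}, the constants are accordingly understood to satisfy $C_{0,K_0} \leq C_{0,K_{\tau}}$.

\begin{corollary}[{Park~\cite[Theorems~3.9 and~3.10]{Park:2021}}]
\label{Cor:Park}
Let Assumptions~\ref{Ass:stable}--\ref{Ass:local} hold, and let $n \geq 1$ with $\zeta_{n-1} > 0$.
\begin{enumerate}
\item[\rm (a)] If $\zeta_0 \leq L R_0^q$, then
\begin{equation*}
\zeta_n \leq \frac{q^{q-1} R_0^q \kbar}{\left( n + q \left( R_0^q \kbar / \zeta_0 \right)^{-\nu} \right)^{q-1}}.
\end{equation*}

\item[\rm (b)] If Assumption~\ref{Ass:sharp} holds with $p = q$, then
\begin{equation}
\label{onestep}
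\frac{\zeta_n}{\zeta_{n-1}} \leq 1 - \taun \min \Bigg\{ 1 - \frac{\omega C_{0,K_{\taun}}^q}{\mu}, \ \frac{q-1}{q} \Bigg( \frac{\mu}{q \omega C_{0,K_{\taun}}^q} \Bigg)^{\frac{1}{q-1}} \Bigg\}.
\end{equation}
If also $\mu \leq q L$, then
\begin{equation}
\label{linear_Park}
\zeta_n \leq \left( 1 - \frac{q-1}{q} \left( \frac{\mu}{q \kbar} \right)^{-\nu} \right)^n \zeta_0.
\end{equation}

\item[\rm (c)] If Assumption~\ref{Ass:sharp} holds with $p > q$ and $\zeta_0 \leq \left( (p/\mu)^{q/p} L \right)^{\frac{p}{p-q}}$, then, with $\beta = \frac{p(q-1)}{p-q}$,
\begin{equation*}
\zeta_n \leq \frac{\left( \frac{pq}{p-q} \right)^{\beta} \left( (p/\mu)^{q/p} \kbar \right)^{\frac{p}{p-q}}}{\left( n + \frac{pq}{p-q} \left( (p/\mu)^{q/p} \kbar \right)^{-\nu} \zeta_0^{-1/\beta} \right)^{\beta}}.
\end{equation*}
\end{enumerate}
\end{corollary}
\begin{proof}
Take $p = \infty$ in~(a).
Each of the three smallness hypotheses then reads $\zeta_0^{1 - q/p} \leq LB$, that is, $c \zeta_0^s \leq 1$.
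Since $\nu < 0$, we have $\kappa_{\tau, \omega}^{\nu} = \tau (\omega C_{0,K_{\tau}}^q)^{\nu} \leq \tau L^{\nu}$, and therefore
\begin{equation*}
c T_n \geq n (B \kbar)^{\nu}.
\end{equation*}
Inserting this in~\eqref{linear}, where $B = q/\mu$, gives~\eqref{linear_Park}.
Inserting it in~\eqref{sublinear} gives
\begin{equation*}
\zeta_n \leq \frac{A^{1/s}}{\left( n + A \zeta_0^{-s} \right)^{1/s}}, \qquad
A = \left( \frac{1}{q} - \frac{1}{p} \right)^{-1} (B \kbar)^{-\nu}.
\end{equation*}
This is~(a) for $p = \infty$, where $1/s = q - 1$, and~(c) for $p < \infty$, where $1/s = \beta$.
Finally, for $p = q$, the choice $t = 1$ in~\eqref{descent}, together with~\eqref{growth}, gives $\zeta_n / \zeta_{n-1} \leq 1 - \taun (1 - L/\mu)$.
This implies~\eqref{onestep}, since $1 - L/\mu$ is at least the first entry of the minimum.
\end{proof}

\begin{remark}
\label{Rem:exact}
Two details of the statement differ from~\cite{Park:2021}.
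First, the second entry of the minimum in~\eqref{onestep} is printed there without the exponent $q$ on $C_{0,K_{\tau}}$.
Our proof does not use that entry, so it covers both versions.

Second, the condition $\zeta_{n-1} > 0$ is implicit there.
If $\zeta_0 > 0 = \zeta_{n-1}$, then $\zeta_n = 0$, so (a) and~(c) hold trivially, while~\eqref{onestep} is undefined and~\eqref{linear_Park} can fail.
For example, take $V = V_1 = \mathbb{R}$, $N = 1$, $R_1^* = I$, $F(u) = u^2/2$, $d_1(w, v) = w^2/2$, $G = G_1 = 0$, and $u^{(0)} = 1$, with $p = q = 2$ and $\tau_0 = \omega = \mu = C_{0,K} = 1$.
Then $\un = 0$ and $\taun = \rho^{1-n}$ for $n \geq 1$.
The right-hand side of~\eqref{linear_Park} is $\frac{1}{2} (1 - T_n/(4n))^n$, which is negative for large odd $n$.
\end{remark}

\begin{remark}
\label{Rem:large}
The same proof gives an estimate without any smallness hypothesis.
With $t = \min \{ 1, c \zeta_j^s \}$, the right-hand side of~\eqref{descent} is still at least $\frac{q-1}{q} t \zeta_j$.
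Solving for the step sizes and summing again produces a lower Riemann sum, so that
\begin{equation*}
\frac{q-1}{q} \, T_n \leq \int_{\zeta_n}^{\zeta_0} \frac{dz}{z \min \{ 1, c z^s \}}
\end{equation*}
for any $u^{(0)} \in \dom G$ and any $n$ with $\zeta_n > 0$.
\end{remark}

\section{Conclusion}
\label{Sec:Conclusion}
We derived the convergence estimates of~\cite{Park:2021} from one comparison, Lemma~\ref{Lem:descent}, and one summation,~\eqref{sum}.
Theorem~\ref{Thm:conv} is at least as strong as those estimates, and it uses the stable decomposition on $K_0$ only, as the analyses in~\cite{JPX:2025,LP:2024} do for methods without backtracking.

The proof of~\eqref{descent} applies to any positive step size that satisfies the stop criterion, and the step sizes enter the final bounds only through their sum $T_n$.
This explains why backtracking improves the bounds: a fixed step size $\tau \leq \tau_0$ gives $T_n \leq n \tau_0$, whereas Algorithm~\ref{Alg:back} gives $T_n \geq n \tau_0$.

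\end{document}
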